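# Optimal allocation without knowing the variances: sequential $2^K$ factorial designs for bounded outcomes in arbitrary order

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal allocations for randomization-based inference usually depend on finite-population variances that the experimenter does not know. We determine which allocation rules can be matched without this knowledge when $N$ units with bounded outcomes arrive in a fixed, arbitrary order. The benchmark is the completely randomized design that applies the rule to the true variances. An unbiased estimator must be asymptotically as precise as this benchmark for every contrast at once, uniformly over populations whose variances are bounded away from zero.

We prove that a continuous, scale-invariant rule can be matched if and only if it satisfies one inequality. Allocation proportional to the $\gamma$th power of the standard deviations satisfies it exactly when $0\le\gamma\le2$. The D-, A- and E-optimal allocations of Ravichandran et al. (2023) are the cases $\gamma=0,1,2$. The A- and D-optimal allocations for any chosen set of factorial effects can also be matched, and for E-optimality on such a set we attain the optimal criterion value. One construction covers all these cases, with an excess of order $\sqrt{\log N/N}$ in the normalized covariance. For $\gamma=2$, no unbiased procedure with bounded variance improves on order $N^{-1/2}$.

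## 1. Introduction

A $2^K$ factorial experiment estimates many causal effects from one set of units. Randomization-based inference treats the potential outcomes of those units as fixed and relies only on the random assignment (Dasgupta et al., 2015; Lu, 2016). The precision of the estimates then depends on how the units are divided among the $J=2^K$ treatment combinations.

Ravichandran et al. (2023) optimized this division for the vector consisting of the grand mean and all factorial effects. Let $S_j^2$ be the finite-population variance under treatment $j$. Their D-optimal allocation is balanced, and their A- and E-optimal allocations are proportional to $S_j$ and $S_j^2$. The variances must be guessed or taken from a pilot study.

An experimenter can instead try to learn the variances as units arrive. For independent and identically distributed units, substituting running estimates into an allocation rule is well understood (Hu and Zhang, 2004; Hahn et al., 2011). In a finite population, however, late arrivals need not resemble early ones. Dai et al. (2023) showed that the variance of Neyman allocation can still be attained for one contrast between two arms. Noarov et al. (2025) obtained faster rates under stronger conditions, and Chen et al. (2025) obtained the optimal rate in $N$ with covariate adjustment under moment conditions. Borsos et al. (2018) studied a related problem with many arms.

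These results concern a single variance or a fixed sum of variances, which is a sum of convex losses over units. The determinant and the largest eigenvalue of a covariance matrix have no such form. The online D-optimal problem of Asadollahi and Ostrovskii (2026) is also different: it adds up log-determinants of separate model-based experiments.

A small example shows the difficulty. Take two arms and two equally large waves of units with the same means. The variances, in arbitrary units, are $s=(1,1)$ in the first wave and $\sigma=(15,3)$ in the second. Giving arm $j$ a share $p_j$ of the first wave contributes $s_j/p_j$ to the variance of its estimated mean, apart from a common factor and a term free of the design. A design that cannot foresee the second wave must balance the first, which contributes 2 to each arm. An oracle applies its rule to the pooled variances. Table 1 gives the second-wave shares needed to keep both arms within the oracle's totals.

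**Table 1.** Matching the allocation $p_j\propto S_j^\gamma$ in two waves.

| $\gamma$ | Oracle allocation | Oracle totals $(s_j+\sigma_j)/p_j$ | Second-wave shares needed | Sum |
|---|---|---|---|---|
| $-1$ | $(1/3,\ 2/3)$ | $(48,\ 6)$ | $(0.326,\ 0.750)$ | 1.076 |
| 0 (D) | $(1/2,\ 1/2)$ | $(32,\ 8)$ | $(0.500,\ 0.500)$ | 1 |
| 1 (A) | $(2/3,\ 1/3)$ | $(24,\ 12)$ | $(0.682,\ 0.300)$ | 0.982 |
| 2 (E) | $(4/5,\ 1/5)$ | $(20,\ 20)$ | $(0.833,\ 0.167)$ | 1 |
| 4 | $(16/17,\ 1/17)$ | $(17,\ 68)$ | $(1.000,\ 0.045)$ | 1.045 |

The first and last rules require more units than the wave contains. Neyman allocation leaves room, but its first arm needs more than the oracle's own share of $2/3$. Substituting running variances into the rule would therefore fail to match that arm.

Our main result is that this two-wave calculation is the only obstruction. For bounded outcomes, a continuous, scale-invariant rule that passes it for all $s$ and $\sigma$ can be matched under every arrival order. The comparison holds for all contrasts simultaneously and concerns the exact randomization covariance, including its unidentifiable term.

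The construction builds on Blackwell's (1956) approachability theorem, in the potential form of Hart and Mas-Colell (2001). Spinat (2002) characterized general approachable sets. Even-Dar et al. (2009) and Kwon (2021) treated convex global costs in load balancing, and Mannor et al. (2014) showed that targets defined in hindsight can be unattainable. In our problem the target need not be convex, only one outcome per unit is seen, and the losses grow without bound as an assignment probability approaches zero.

Section 2 sets up the problem. Section 3 gives the characterization, the design and a lower bound on its rate. Section 4 treats optimality criteria for a chosen set of effects, and Section 5 treats inference. Section 6 is a discussion. Proofs are in the Supplementary Material.

## 2. Sequential $2^K$ experiments and allocation rules

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i=(Y_i(1),\dots,Y_i(J))^{\mathrm T}$. Throughout, the outcomes lie in a known bounded interval, which we take to be $[0,1]$. The proofs apply to any $J\ge2$.

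Let $\overline Y$ be the mean of the $Y_i$, and let $S$ be their covariance matrix with divisor $N-1$. Write $s^*=(S_1^2,\dots,S_J^2)$ for the diagonal of $S$, and $S_{\min}^2$ for its smallest entry. Ratios and inequalities between vectors are coordinatewise. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

The vector of factorial effects, with twice the grand mean as its first entry, is $2^{-(K-1)}L^{\mathrm T}\overline Y$. Here $L$ is the usual $J\times J$ matrix of orthogonal $\pm1$ columns. An inequality between covariance matrices of estimators of $\overline Y$ passes to every collection of effects, so we work with $\overline Y$.

Under a completely randomized design (CRD) with proportions $p$, the vector $\overline y$ of observed means satisfies

$$N\operatorname{Cov}(\overline y)=\operatorname{diag}(s^*/p)-S \tag{1}$$

(Lu, 2016; Li and Ding, 2017). We use (1) as the benchmark whether or not the $Np_j$ are integers.

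An *allocation rule* is a continuous map from variance vectors $s>0$ to probability vectors $p(s)>0$, with $p(ts)=p(s)$ for $t>0$. Put

$$v(s)=s/p(s).$$

The *oracle* is the CRD with proportions $p(s^*)$. Its normalized covariance is $\operatorname{diag}\{v(s^*)\}-S$.

In a *sequential design*, units are treated in the order $1,\dots,N$, which the experimenter cannot change. The treatment $T_i$ is drawn using only $N$, earlier assignments and outcomes, and independent random numbers. Then $Y_i(T_i)$ is observed. An estimator $\widehat\mu$ is *unbiased* if $E(\widehat\mu)=\overline Y$ for every population.

**Definition.** An allocation rule is *attainable* if, for all large $N$, there are a sequential design and an unbiased estimator with the following properties.

1. The matrices $N\operatorname{Cov}(\widehat\mu)$ are bounded uniformly over $N$ and over all populations.
2. For every $c>0$ there is a sequence $\epsilon_N\to0$ such that every population with $S_{\min}^2\ge c$ satisfies

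$$N\operatorname{Cov}(\widehat\mu)\preceq\operatorname{diag}\{v(s^*)\}-S+\epsilon_NI. \tag{2}$$

## 3. Attainable allocation rules

### 3.1 An exact characterization

The following condition says that the shares computed as in Table 1 are always feasible.

**Condition 1 (Two-wave inequality).** For all $s>0$ and $\sigma>0$, we have $v(s+\sigma)>v(s)$ and

$$\sum_{j=1}^J\frac{\sigma_j}{v_j(s+\sigma)-v_j(s)}\le1. \tag{3}$$

**Theorem 1.** An allocation rule is attainable if and only if it satisfies Condition 1. In that case, let $B=\max_jv_j(\mathbf 1)$. For all $N$ large enough in terms of $B$, a single design satisfies (2) for every population with $S_{\min}>0$, with

$$\epsilon_N=\frac{CB^2}{S_{\min}^4}\sqrt{\frac{\log N}{N}}, \tag{4}$$

where $C$ is an absolute constant. The design does not use $S_{\min}$.

**Corollary 1.**

(a) For every $J\ge2$, the rule $p_j\propto S_j^\gamma$ is attainable if and only if $0\le\gamma\le2$.

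(b) For $J=2$, a rule is attainable if and only if $\log(p_1/p_2)$ is a nondecreasing, 1-Lipschitz function of $\log(S_1^2/S_2^2)$.

**Remark 1.** All three CRD allocations of Ravichandran et al. (2023) are attainable, with $B=J$. Their D- and E-optimal allocations are the two ends of the attainable range.

**Remark 2.** The off-diagonal entries of $S$ cannot be estimated, yet (2) subtracts the whole of $S$. Whatever precision the oracle gains from heterogeneous treatment effects, the sequential design gains too.

### 3.2 Construction of the design

For use in Section 4, we allow the benchmark to be a set of acceptable variance vectors.

**Condition 2 (Extendable target).** For each $s>0$, the set $\mathcal U(s)\subset[0,\infty)^J$ is nonempty, compact and convex. Moreover:

(i) $\mathcal U(ts)=t\,\mathcal U(s)$ for $t>0$, and $\mathcal U(s)\subset\mathcal U(s')$ for $s\le s'$.

(ii) For every $u\in\mathcal U(s)$ and $\sigma>0$, some probability vector $\pi>0$ satisfies $u+\sigma/\pi\in\mathcal U(s+\sigma)$.

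For an allocation rule, the target is $\mathcal U(s)=\{u:0\le u\le v(s)\}$. In general, let $B$ be the larger of $J$ and $\max_{u\in\mathcal U(\mathbf 1)}\|u\|_\infty$. Let $\mathcal R$ be the closure of $\{(u,s):s>0,\ u\in\mathcal U(s)\}$. Set

$$\eta=\sqrt{\log N/N},\qquad\delta=12\eta,\qquad\theta=1-J\delta,\qquad\ell(a)=4-\log a,$$

and suppose $N$ is large enough that $\theta\ge1/2$. For $x,y\in\mathbb R^J$, define

$$G(x,y)=\max_{\alpha,\beta}\Big\{\alpha^{\mathrm T}x+\beta^{\mathrm T}y-\frac1\eta\sum_{j=1}^J(1+\beta_j^2)\,\ell(\alpha_j)\Big\}. \tag{5}$$

The maximum is over $\beta\in\mathbb R^J$ and probability vectors $\alpha$ with every $\alpha_j\ge\delta$.

The design in Figure 1 keeps two running totals. The vector $W$ estimates the sums of squares of the outcomes, and $U$ estimates the variance incurred so far. The function $G$ measures how far this pair is from $\mathcal R$.

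**Figure 1.** Sequential design and estimator.

> Set $U_0=W_0=m_1=0$. For $i=1,\dots,N$:
>
> 1. Choose $(u,s)\in\mathcal R$ to minimize $G(\theta U_{i-1}-u,\ s-W_{i-1})$. Let $(a,b)$ be the maximizer in (5) at that point.
> 2. Draw $T_i$ with probabilities
> $$p_{ij}=\delta+\theta\,\frac{a_j/b_j}{\sum_k a_k/b_k}.$$
> 3. With $r_{ij}=Y_i(j)-m_{ij}$ and $I_{ij}=\mathbb 1\{T_i=j\}$, set
> $$\widehat Y_i(j)=m_{ij}+\frac{I_{ij}r_{ij}}{p_{ij}},\qquad W_{ij}=W_{i-1,j}+\frac{I_{ij}r_{ij}^2}{p_{ij}},\qquad U_{ij}=U_{i-1,j}+\frac{I_{ij}r_{ij}^2}{p_{ij}^2}.$$
> 4. Set $\widehat\mu_i=i^{-1}\sum_{l\le i}\widehat Y_l$. Obtain $m_{i+1}$ by truncating each entry of $\widehat\mu_i$ to $[0,1]$.
>
> Return $\widehat\mu=\widehat\mu_N$.

**Theorem 2.** Suppose Condition 2 holds and $N$ is large enough in terms of $B$. The design in Figure 1 is well defined, $\widehat\mu$ is unbiased, and $N\operatorname{Cov}(\widehat\mu)\preceq21BI$ for every population. If $S_{\min}>0$, there is a vector $u\in\mathcal U(s^*)$ such that

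$$N\operatorname{Cov}(\widehat\mu)\preceq\operatorname{diag}(u)-S+\epsilon_NI,$$

with $\epsilon_N$ given by (4).

For the E-optimal rule, the rate in $N$ is best possible up to the factor $\sqrt{\log N}$.

**Theorem 3.** Let $N$ be even and large enough in terms of $J$. Suppose a sequential design and an unbiased estimator have $\operatorname{Var}\{\widehat\mu(j)\}\le1$ for every $j$ and every population. Suppose they satisfy (2) for the rule $p_j\propto S_j^2$, with a common $\epsilon_N\ge0$, whenever $S_{\min}^2\ge1/16$. Then $\epsilon_N\ge c_JN^{-1/2}$, where $c_J>0$ depends only on $J$.

## 4. Optimal allocation for a chosen set of factorial effects

Experimenters often care about only some effects, such as the main effects and two-factor interactions. Write these as $\tau=L_0^{\mathrm T}\overline Y$, and put $\widehat\tau=L_0^{\mathrm T}\widehat\mu$. We allow $L_0$ to be any $J\times d$ matrix of rank $d$ with nonzero rows $\lambda_j^{\mathrm T}$. Define

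$$V(u)=\sum_{j=1}^Ju_j\lambda_j\lambda_j^{\mathrm T}.$$

By (1), $V(s^*/p)$ is the identifiable part of the normalized covariance under a CRD. As in Ravichandran et al. (2023), optimality is defined through this part.

Kiefer's (1974) criteria are $\Phi_q(u)=\{d^{-1}\operatorname{tr}V(u)^q\}^{1/q}$. The cases $\Phi_0=(\det V)^{1/d}$, $\Phi_1$ and $\Phi_\infty=\lambda_{\max}(V)$ give D-, A- and E-optimality. For a criterion $\Phi$, an optimal allocation minimizes $\Phi(s/p)$ over $p$. Denote the minimum by $\Phi^*(s)$.

**Condition 3 (Substitutes).** The criterion $\Phi$ is positive, continuously differentiable and homogeneous of degree one on $(0,\infty)^J$. Each share

$$w_j(u)=u_j\,\frac{\partial\log\Phi(u)}{\partial u_j}$$

is positive, and is nonincreasing in $u_k$ for every $k\ne j$.

The shares sum to one. The condition says that making one arm noisier cannot increase another arm's share of the criterion.

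**Theorem 4.**

(a) Under Condition 3, the optimal allocation is the unique solution of $p=w(s/p)$. It defines an attainable rule.

(b) For every $L_0$ and every $0\le q\le1$, the criterion $\Phi_q$ satisfies Condition 3. In particular, the A- and D-optimal allocations for any set of factorial effects are attainable.

(c) Let $\Phi$ be convex, nondecreasing and homogeneous of degree one on $[0,\infty)^J$, and positive away from zero. This includes $\Phi_q$ for $1\le q\le\infty$. Then $\mathcal U(s)=\{u\ge0:\Phi(u)\le\Phi^*(s)\}$ satisfies Condition 2. In particular, for $q=\infty$, $S_{\min}>0$ and large $N$, Theorem 2 gives

$$\lambda_{\max}\{N\operatorname{Cov}(\widehat\tau)\}\le\min_p\lambda_{\max}\{V(s^*/p)\}+\epsilon_N\lambda_{\max}(L_0^{\mathrm T}L_0).$$

**Remark 3.** For $d<J$, the D-optimal allocation is generally unbalanced. It solves

$$p_j^2=d^{-1}S_j^2\,\lambda_j^{\mathrm T}V(s^*/p)^{-1}\lambda_j.$$

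Thus the numbers $dp_j$ are the $\ell_1$ Lewis weights of the vectors $S_j\lambda_j$ (Cohen and Peng, 2015). The criterion $\Phi_0$ is concave in $u$, so the convexity argument behind part (c) does not cover it in general.

**Remark 4.** Step 1 of Figure 1 is a convex program whenever $\mathcal R$ is convex. This holds in Theorem 4(c), because $\Phi^*$ is concave. It holds for the attainable power rules, because $v_j(s)=s_j^{1-\gamma/2}\sum_ks_k^{\gamma/2}$ is concave. It also holds for D-optimality. There, (A7) below shows that $u\le v(s)$ exactly when some positive $z\ge u$ satisfies the convex constraints $z_j^2\lambda_j^{\mathrm T}V(z)^{-1}\lambda_j\le ds_j$ for all $j$.

## 5. Inference from the sequential design

Central limit theorems for adaptive experiments typically require the conditional covariance to stabilize (Li and Zhao, 2026). For our design we have established only an upper bound on it. Independent noise can fill the gap between the two.

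Apply Figure 1 to a rule satisfying Condition 1. Let $Z_1,\dots,Z_J$ be independent standard normal variables, and set

$$\widetilde\mu(j)=\widehat\mu(j)+N^{-1}\{v_j(W_N)-U_{Nj}\}_+^{1/2}Z_j,$$

where $x_+=\max(x,0)$. If some $W_{Nj}=0$, add no noise.

**Theorem 5.** Fix $J$ and a rule satisfying Condition 1. Consider populations with $S\to S_\infty$, where $S_\infty$ has positive diagonal $s_\infty$. For any arrival orders, $v(W_N)/N\to v(s_\infty)$ in probability, and

$$\sqrt N(\widetilde\mu-\overline Y)\ \xrightarrow{d}\ \mathcal N\big(0,\ \operatorname{diag}\{v(s_\infty)\}-S_\infty\big).$$

This is the limiting law under the oracle CRD (Li and Ding, 2017). Hence Wald regions centered at $L_0^{\mathrm T}\widetilde\mu$, with covariance estimate $N^{-2}V\{v(W_N)\}$, have asymptotic coverage at least their nominal level. They have the same limiting size and shape as the oracle's Neymanian regions.

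## 6. Discussion

For bounded outcomes with nondegenerate variances, large factorial experiments can attain the standard optimal allocations without a representative pilot study. Condition 1 identifies exactly which other rules share this property. With a fixed number of large blocks, running the design separately in each block also matches the A-optimal block design of Ravichandran et al. (2023).

The impossibility results concern unbiased estimators and an order of arrival that the experimenter cannot change. They do not apply when the units can be shuffled first. The positive results are not tuned for small samples, and we do not claim that the dependence on $J$ in (4) is sharp. For one contrast between two arms, the guarantees of Chen et al. (2025) need only moment conditions and allow covariates.

Three questions remain. The first is whether the logarithm in (4) can be removed. The second is whether the E-optimal allocation for a proper subset of effects can be matched in every contrast, since Theorem 4(c) gives only its criterion value. The third is whether regions of the size in Theorem 5 can be obtained without added noise.

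## References

Arrow, K. J., Block, H. D. and Hurwicz, L. (1959). On the stability of the competitive equilibrium, II. *Econometrica* 27, 82–109.

Asadollahi, E. and Ostrovskii, D. M. (2026). Universal designs: Optimal algorithms for online D-optimal design of experiments. arXiv:2612.44108.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1–8.

Borsos, Z., Krause, A. and Levy, K. Y. (2018). Online variance reduction for stochastic optimization. arXiv:1802.04715.

Chen, F., Ge, S., Qian, J. and Harshaw, C. (2025). Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Symposium on Theory of Computing*.

Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *Advances in Neural Information Processing Systems* 36.

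Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society B* 77, 727–753.

Even-Dar, E., Kleinberg, R., Mannor, S. and Mansour, Y. (2009). Online learning for global cost functions. *Conference on Learning Theory*.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics* 36, 1707–1722.

Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29, 96–108.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hart, S. and Mas-Colell, A. (2001). A general class of adaptive strategies. *Journal of Economic Theory* 98, 26–54.

Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Annals of Statistics* 32, 268–301.

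Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Annals of Statistics* 2, 849–879.

Kwon, J. (2021). Refined approachability algorithms and application to regret minimization with global costs. arXiv:2009.03831.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association* 112, 1759–1769.

Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Lu, J. (2016). On randomization-based and regression-based inferences for $2^K$ factorial designs. *Statistics & Probability Letters* 112, 72–78.

Mannor, S., Perchet, V. and Stoltz, G. (2014). Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043.

Noarov, G., Fogliato, R., Bertran, M. and Roth, A. (2025). Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427.

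Ravichandran, A., Pashley, N. E., Libgober, B. and Dasgupta, T. (2023). Optimal allocation of sample size for randomization-based inference from $2^K$ factorial designs. arXiv:2306.12394.

Spinat, X. (2002). A necessary and sufficient condition for approachability. *Mathematics of Operations Research* 27, 31–44.

---

# Supplementary Material

## A. Proof of results

### Proof of Theorem 1

We begin with a sequential version of the bound of Godambe and Joshi (1965). Random populations serve only to average guarantees that hold for each fixed population.

**Lemma 1.** Let the $Y_i(j)$ be independent over $i$ and $j$, with finite supports in $[0,1]$ and variances $\sigma_{ij}$. Take any sequential design and unbiased estimator, and let $\pi_{ij}=P(T_i=j)$. With probabilities and expectations over both population and design,

$$N^2E\{\widehat\mu(j)-\overline Y(j)\}^2\ge\sum_{i:\sigma_{ij}>0}\sigma_{ij}(1/\pi_{ij}-1).$$

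*Proof.* Assume the left side is finite. Let $X_i=Y_i(j)-EY_i(j)$ and $\xi_i=\mathbb 1\{T_i=j\}X_i$. The $\xi_i$ are martingale differences, so they are orthogonal, and $E\xi_i^2=\pi_{ij}\sigma_{ij}$.

The variable $\widehat\mu(j)\mathbb 1\{T_i\ne j\}$ does not depend on $Y_i(j)$. This fact and unbiasedness give

$$E\{\widehat\mu(j)\xi_i\}=E\{\widehat\mu(j)X_i\}=E\{\overline Y(j)X_i\}=\sigma_{ij}/N.$$

In particular, $\pi_{ij}>0$ when $\sigma_{ij}>0$. Bessel's inequality yields $N^2\operatorname{Var}\{\widehat\mu(j)\}\ge\sum_{i:\sigma_{ij}>0}\sigma_{ij}/\pi_{ij}$. Unbiasedness also gives

$$\operatorname{Var}\{\widehat\mu(j)\}=E\{\widehat\mu(j)-\overline Y(j)\}^2+N^{-2}\sum_i\sigma_{ij}.\qquad\square$$

*Necessity.* Suppose the rule is attainable. Fix $s,\sigma>0$, scaled so that all their entries are at most $1/4$. Let $N$ be even. In the first half of the population, let $Y_i(j)=1/2\pm\sqrt{s_j}$ with independent fair signs.

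Write $\overline\pi_j$ and $\overline\pi_j'$ for the averages of $\pi_{ij}$ over the first and second halves. The vector $\overline\pi$ does not depend on how the second half is generated.

First set all outcomes in the second half to $1/2$. Then $s^*\to s/2$ in probability. Average the $j$th diagonal entry of (2), using property 1 of the Definition on the event that $s^*$ is far from its limit. Lemma 1 and Jensen's inequality give

$$s_j/\overline\pi_j\le v_j(s)+o(1).$$

Thus $\liminf\overline\pi_j\ge p_j(s)$ for every $j$. Both vectors sum to one, so $\overline\pi\to p(s)$.

Now let the second half have outcomes $1/2\pm\sqrt{\sigma_j}$, again with independent fair signs. Then $s^*\to(s+\sigma)/2$, and the same argument gives

$$s_j/\overline\pi_j+\sigma_j/\overline\pi_j'\le v_j(s+\sigma)+o(1).$$

Any limit point $\pi$ of $\overline\pi'$ is therefore a positive probability vector with

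$$v(s)+\sigma/\pi\le v(s+\sigma). \tag{A1}$$

The existence of such a $\pi$ for all $s,\sigma>0$ is equivalent to Condition 1.

*Sufficiency.* Under Condition 1, continuity shows that $v$ is nondecreasing. By (A1), the target $\mathcal U(s)=\{u:0\le u\le v(s)\}$ satisfies Condition 2. Also $\max_jv_j(\mathbf 1)\ge J$, so the two definitions of $B$ agree. Theorem 2, proved below, gives (2) and (4). $\square$

### Proof of Corollary 1

For $s'=s+\sigma$, write $p=p(s)$, $p'=p(s')$ and $\rho_j=v_j(s')/v_j(s)$. The $j$th term of (3) equals $(\rho_jp_j'-p_j)/(\rho_j-1)$. Thus Condition 1 says that, whenever $s'>s$,

$$\rho>\mathbf 1\quad\text{and}\quad\sum_j\frac{p_j'-p_j}{\rho_j-1}\le0. \tag{A2}$$

Call $p'/p$ and $\rho$ *similarly ordered* if $(p_j'/p_j-p_k'/p_k)(\rho_j-\rho_k)\ge0$ for all $j,k$. In that case some index $j$ minimizes both vectors. At that index $p_j'\le p_j$, so $\rho_j\ge s_j'/s_j>1$. The sum in (A2) is the covariance, under $p$, of $p'/p$ and $1/(\rho-1)$. These are oppositely ordered, so the covariance is nonpositive. Similar ordering therefore implies (A2).

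If both vectors are constant on $\{2,\dots,J\}$, the sum equals

$$(p_1'-p_1)\Big(\frac1{\rho_1-1}-\frac1{\rho_2-1}\Big),$$

and similar ordering is also necessary.

Part (a): Put $t_j=s_j'/s_j$. Then $p_j'/p_j\propto t_j^{\gamma/2}$ and $\rho_j\propto t_j^{1-\gamma/2}$. These are similarly ordered when $0\le\gamma\le2$. For any other $\gamma$, the choice $t_1>t_2=\dots=t_J>1$ violates (A2).

Part (b): Let $x$ and $y$ be the changes in $\log(s_1/s_2)$ and $\log(p_1/p_2)$. Then $\log(\rho_1/\rho_2)=x-y$. Similar ordering means $y(x-y)\ge0$, that is, $y$ lies between $0$ and $x$. Any two variance ratios can be realized with $s'>s$, which proves the claim. $\square$

### Proof of Theorem 2

The closure $\mathcal R$ has three properties.

- It contains $(0,0)$, by homogeneity.
- If $(u,s)\in\mathcal R$, $s\le s'$ and $s'>0$, then $u\in\mathcal U(s')$. This follows from Condition 2(i) and closedness. In particular, $\|u\|_\infty\le B\|s\|_\infty$.
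- For $(u,s)\in\mathcal R$ and $\sigma>0$, some probability vector $\pi>0$ has $(u+\sigma/\pi,s+\sigma)\in\mathcal R$. To see this, take a limit in Condition 2(ii). The preceding bound keeps $\pi$ away from zero.

**Lemma 2.** The function $g(\alpha,\beta)=\beta^2\ell(\alpha)$ is convex on $(0,1]\times\mathbb R$. Let $\mathcal B$ be the difference between $g(\alpha,\beta)$ and its linear approximation at $(a,b)$. If $\alpha=ae^t$ and $\beta=b(1+z)$, then

$$\mathcal B\ge b^2\{z^2+\psi(t_+)/3\},\qquad\text{where }\psi(t)=e^t-1-t.$$

*Proof.* Direct calculation, followed by completing the square, gives

$$\mathcal B=b^2\{\ell(\alpha)z^2-2zt+\psi(t)\}\ge b^2\Big\{z^2+\psi(t)-\frac{t^2}{\ell(\alpha)-1}\Big\}.$$

For $t\ge0$, use $\ell(\alpha)-1\ge3$ and $t^2\le2\psi(t)$. For $t<0$, use $\ell(\alpha)-1\ge3+|t|$ and $\psi(t)\ge t^2/(2+|t|)$. The latter is the inequality $e^{-x}\ge(2-x)/(2+x)$ at $x=|t|$.

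When $b=0$, we have $\mathcal B=g(\alpha,\beta)\ge0$. Hence $g$ lies above all its tangent planes and is convex. $\square$

The objective in (5) is therefore concave. The strictly convex term $\sum_j\ell(\alpha_j)$ makes the maximizing $a$ unique, and then $b_j=\eta y_j/\{2\ell(a_j)\}$. By compactness and uniqueness, $(a,b)$ is continuous in $(x,y)$.

Put $\Lambda=\ell(\delta)$, and let $e_j$ be the $j$th coordinate vector. Choosing $\alpha=\delta\mathbf 1+\theta e_j$ and $\beta=\eta y/(2\Lambda)$ in (5) gives

$$G(x,y)\ge\theta x_j+\delta\mathbf 1^{\mathrm T}x+\frac{\eta\|y\|_2^2}{4\Lambda}-\frac{J\Lambda}{\eta}. \tag{A3}$$

**Lemma 3.** The minimum in step 1 of Figure 1 exists. At any minimizer, $b\ge a$ and $\sum_ja_j/b_j\le1$. Consequently $p_{ij}\ge\max(\delta,\theta a_j/b_j)$.

*Proof.* By (A3) and $\|u\|_\infty\le B\|s\|_\infty$, the objective tends to infinity as $(u,s)$ tends to infinity in $\mathcal R$. It is continuous, so it has a minimizer. Let $(x,y)$ be the argument of $G$ there.

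Fix $\sigma>0$ and $\varepsilon>0$. Choose $\pi$ with $(u+\varepsilon\sigma/\pi,s+\varepsilon\sigma)\in\mathcal R$. The argument of $G$ at this point is $(x',y')=(x-\varepsilon\sigma/\pi,\ y+\varepsilon\sigma)$. Let $(a',b')$ be the corresponding maximizer in (5). Minimality and (5) give

$$G(x',y')\ge G(x,y)\ge G(x',y')+\varepsilon\Big(\sum_j\frac{a_j'\sigma_j}{\pi_j}-b'^{\mathrm T}\sigma\Big).$$

By the Cauchy–Schwarz inequality,

$$b'^{\mathrm T}\sigma\ge\sum_j\frac{a_j'\sigma_j}{\pi_j}\ge\Big(\sum_j\sqrt{a_j'\sigma_j}\Big)^2.$$

As $\varepsilon\to0$, the vector $y'$ stays bounded, and hence so does $b'$. Since $a_j'\ge\delta$, the vector $\sigma/\pi$ stays bounded too. Therefore $(x',y')\to(x,y)$ and $(a',b')\to(a,b)$.

We obtain $b^{\mathrm T}\sigma\ge(\sum_j\sqrt{a_j\sigma_j})^2$ for all $\sigma>0$, and by continuity for all $\sigma\ge0$. Taking $\sigma=e_j$ gives $b_j\ge a_j$. Taking $\sigma_j=a_j/b_j^2$ gives $\sum_ja_j/b_j\le1$. $\square$

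The next lemma holds for every realization of the assignments.

**Lemma 4.** Fix $n\le N$ and $s^0>0$. Put $\overline u=B\max_js_j^0$ and $H=\overline u/\min_js_j^0$. There is a vector $u^0\in\mathcal U(s^0)$, depending on the realization, such that for all $j$,

$$\theta^2U_{nj}\le u_j^0+J\delta\overline u+(J+H^2)\Lambda/\eta+H\|W_n-s^0\|_\infty. \tag{A4}$$

*Proof.* Let $\Psi_n=\min_{(u,s)\in\mathcal R}G(\theta U_n-u,s-W_n)$. Then $\Psi_0\le G(0,0)\le0$.

Suppose $T_i=k$, and put $h=r_{ik}^2/p_{ik}$. Keep the pair $(u,s)$ chosen for unit $i$. Only the $k$th coordinates of the arguments of $G$ change: $y_k$ falls by $h$, and $x_k$ rises by $\theta h/p_{ik}$. By Lemma 3, this rise is at most $hb_k/a_k$.

Before the change, $(a,b)$ maximizes the concave objective in (5). By first-order optimality, the objective at any feasible $(\alpha,\beta)$ is at most $\Psi_{i-1}-\mathcal B/\eta$, where $\mathcal B$ is the quantity in Lemma 2 for coordinate $k$.

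Write $\alpha_k=a_ke^t$, $\beta_k=b_k(1+z)$ and $\zeta=\eta h/b_k$. The change raises the objective by at most $hb_k(e^t-1-z)$. Lemma 2 now gives

$$\Psi_i-\Psi_{i-1}\le\frac{b_k^2}{\eta}\sup_{t,z}\big\{\zeta(e^t-1)-\psi(t_+)/3-\zeta z-z^2\big\}.$$

Since $|r_{ik}|\le1$, we have $\zeta\le\eta/(\theta a_k)\le1/6$. The supremum therefore equals

$$\frac{-3\zeta-\log(1-3\zeta)}3+\frac{\zeta^2}4\le4\zeta^2,$$

where we used $-x-\log(1-x)\le x^2$ on $[0,1/2]$. Hence

$$\Psi_i-\Psi_{i-1}\le4\eta h^2\le4\eta(U_{ik}-U_{i-1,k}).$$

Summing over units gives $\Psi_n\le4\eta\mathbf 1^{\mathrm T}U_n$.

Apply (A3) at a pair $(u,s)$ attaining $\Psi_n$. Since $\theta\delta\ge4\eta$, the terms in $\mathbf 1^{\mathrm T}U_n$ can be dropped. This leaves

$$\theta^2U_{nj}+\frac{\eta}{4\Lambda}\|s-W_n\|_2^2\le\theta u_j+\delta\mathbf 1^{\mathrm T}u+\frac{J\Lambda}\eta.$$

Let $\kappa=1+\|s-s^0\|_\infty/\min_js_j^0$. Then $s\le\kappa s^0$, so $u^0=u/\kappa$ belongs to $\mathcal U(s^0)$ and has entries at most $\overline u$. Because $\theta+J\delta=1$,

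$$\theta u_j+\delta\mathbf 1^{\mathrm T}u\le u_j^0+J\delta\overline u+(\kappa-1)\overline u.$$

Finally, $(\kappa-1)\overline u\le H\|s-W_n\|_2+H\|W_n-s^0\|_\infty$. The inequality $Hx-\eta x^2/(4\Lambda)\le H^2\Lambda/\eta$, applied at $x=\|s-W_n\|_2$, gives (A4). $\square$

We now prove the theorem in four steps. Below, $C$ denotes absolute constants and $N$ is large in terms of $B$. In particular, $\Lambda/\eta\le\sqrt{N\log N}$.

*Step 1: the exact covariance.* The vectors $r_i$ and $p_i$ are fixed before $T_i$ is drawn. Thus $\widehat Y_i-Y_i$ is a martingale difference with conditional covariance $\operatorname{diag}(r_{ij}^2/p_{ij})-r_ir_i^{\mathrm T}$.

Let $\overline Y_n$ be the mean of the first $n$ units, and put $Q_n=\sum_{i\le n}r_ir_i^{\mathrm T}$. Then $E\widehat\mu_n=\overline Y_n$ and

$$n^2\operatorname{Cov}(\widehat\mu_n)=\operatorname{diag}(EU_n)-EQ_n. \tag{A5}$$

Set $M_n=\max_jEU_{nj}$, which is finite because $p_{ij}\ge\delta$. The martingale $W_{nj}-Q_{n,jj}$ has second moment at most $E\sum_{i\le n}r_{ij}^4/p_{ij}\le M_n$.

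*Step 2: a bound for every population.* Take $s^0=n\mathbf 1$ in (A4), so that $\overline u=Bn$ and $H=B$. Since $0\le Q_{n,jj}\le n$, Step 1 gives $E\|W_n-s^0\|_\infty\le n+\sqrt{JM_n}$. Therefore

$$M_n/4\le\tfrac52Bn+2B^2\Lambda/\eta+B\sqrt{JM_n}.$$

Using $B\sqrt{JM_n}\le M_n/8+2B^2J$, we find

$$M_n\le20Bn+32B^2\sqrt{N\log N}. \tag{A6}$$

For large $N$, this gives $M_N\le21BN$. Equation (A5) then yields $N\operatorname{Cov}(\widehat\mu)\preceq21BI$.

*Step 3: recovering $S$.* For $i\ge2$, put $D_i=Y_i-\overline Y_{i-1}$ and $f_i=m_i-\overline Y_{i-1}$, so that $r_i=D_i-f_i$. The updating formula for a covariance matrix is

$$(N-1)S=\sum_{i=2}^N(1-1/i)D_iD_i^{\mathrm T}.$$

The entries of $r_i$ and $D_i$ lie in $[-1,1]$. Hence

$$|Q_{N,jk}-NS_{jk}|\le2+\log N+\sum_{i=2}^N(|f_{ij}|+|f_{ik}|).$$

Truncation to $[0,1]$ cannot increase the error, so (A5) gives $Ef_{ij}^2\le M_{i-1}/(i-1)^2$. By (A6), for large $N$,

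$$\sum_{n<N}\frac{\sqrt{M_n}}n\le C\sqrt{BN}+CB(N\log N)^{1/4}\log N\le C\sqrt{BN}.$$

By Minkowski's inequality, each $Q_{N,jk}-NS_{jk}$ has root mean square at most $C\sqrt{BN}$. By Step 1, so does each $W_{Nj}-NS_j^2$. Since $J\le B$,

$$\|EQ_N-NS\|_{\mathrm{op}}\le CB^2\sqrt N,\qquad E\|W_N-Ns^*\|_\infty\le CB\sqrt N.$$

*Step 4: conclusion.* Apply (A4) with $n=N$ and $s^0=Ns^*$. Now $\overline u\le BN$ and $H\le B/S_{\min}^2$. Take expectations, and use $(1-\theta^2)EU_{Nj}\le2J\delta M_N$. This gives

$$EU_{Nj}\le Eu_j^0+CB^2S_{\min}^{-4}\sqrt{N\log N}.$$

By convexity and homogeneity, $u=Eu^0/N$ belongs to $\mathcal U(s^*)$. Substituting this bound and the bound on $EQ_N-NS$ into (A5) completes the proof. $\square$

### Proof of Theorem 3

We use three random populations. In each, the outcomes in the first half are independent Bernoulli$(1/2)$ variables. If every arm has a first-half mean in $[1/4,3/4]$, then $S_{\min}^2\ge1/16$. By Hoeffding's inequality, this fails with probability at most $2Je^{-N/16}$.

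Put $\epsilon=\epsilon_N+2JNe^{-N/16}$. We may assume $\epsilon\le1$. For the E-optimal rule, $v_j(s)=\sum_ks_k$, so each of the three populations satisfies

$$NE\{\widehat\mu(j)-\overline Y(j)\}^2\le\sum_{k\ne j}ES_k^2+\epsilon\le J.$$

Define $\overline\pi$ and $\overline\pi'$ as in the proof of Theorem 1.

In the first population, all second-half outcomes equal $1/2$. Then $ES_k^2=1/8$ for every $k$. Lemma 1 and Jensen's inequality give $1/\overline\pi_j\le J+8\epsilon$ for every $j$. Since the $\overline\pi_j$ sum to one, $\overline\pi_1\le(1+8\epsilon)/J$. Hence $1/\overline\pi_1\ge J(1-8\epsilon)$.

In the second population, arm 1 has independent Bernoulli$(1/2)$ outcomes in the second half as well. The other arms are unchanged. Lemma 1 gives $1/\overline\pi_1+1/\overline\pi_1'\le J+1+8\epsilon$. Therefore

$$1-\overline\pi_1'\le8(J+1)\epsilon.$$

To obtain the third population from the second, choose $m=\lceil12\sqrt{JN}\rceil$ second-half units uniformly at random. Change their outcomes under arm 2 from $1/2$ to $1$. This raises $\overline Y(2)$ by $m/(2N)$.

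Run the design on the second and third populations with the same random numbers. The runs coincide unless a chosen unit receives arm 2 in the run on the second population. That run is independent of the choice of units, so the runs differ with probability at most $8(J+1)m\epsilon$.

When the runs coincide, at least one of them estimates $\overline Y(2)$ with error at least $m/(4N)$. By Markov's inequality, each such error has probability at most $16JN/m^2\le1/9$. Thus $8(J+1)m\epsilon\ge7/9$, which proves the theorem for large $N$. $\square$

### Proof of Theorem 4

Part (a): The shares are scale-invariant and sum to one by Euler's identity. Condition 3 then makes $w_j$ nondecreasing in $u_j$. Hence $\Phi(u)\ge\Phi(s)(u_j/s_j)^{w_j(s)}$ for $u\ge s$.

It follows that $\Phi(s/p)\to\infty$ at the boundary of the simplex, so a minimizer exists. Its Lagrange condition is $p=w(s/p)$. Equivalently, $v=s/p$ solves $s_j=v_jw_j(v)$ for all $j$.

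Let $v$ and $v'$ be any solutions for $s$ and $s'$, and put $\rho=v'/v$. We use the comparison argument familiar from gross substitutes (Arrow et al., 1959). If $j$ minimizes $\rho_j$, then $v'\ge\rho_jv$, with equality in coordinate $j$. Thus $w_j(v')\le w_j(v)$, which says that $\rho_j\ge s_j'/s_j$. Exchanging the roles of the two solutions gives

$$\min_k\frac{s_k'}{s_k}\le\frac{v_j'}{v_j}\le\max_k\frac{s_k'}{s_k}\qquad\text{for all }j. \tag{A7}$$

This proves that the solution is unique, continuous, homogeneous and nondecreasing in $s$. It also shows that $\rho>\mathbf 1$ when $s'>s$.

It remains to check the sum in (A2). Fix $t>0$. Let $A=\{j:\rho_j>t\}$ and $v''=\max(v',tv)$.

Passing from $tv$ to $v''$ raises only coordinates in $A$. No share outside $A$ can rise, so the total share of $A$ does not fall. Passing from $v''$ to $v'$ lowers only coordinates outside $A$, so no share in $A$ falls. Consequently

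$$\sum_{j:\rho_j>t}p_j'\ge\sum_{j:\rho_j>t}p_j\qquad\text{for every }t.$$

Thus $\rho$ is stochastically larger under $p'$ than under $p$. The function $1/(\rho-1)$ is decreasing on $(1,\infty)$, so (A2) holds. Theorem 1 now applies.

Part (b): Differentiation gives

$$w_j(u)=\frac{u_j\,\lambda_j^{\mathrm T}V(u)^{q-1}\lambda_j}{\operatorname{tr}V(u)^q},$$

including at $q=0$. Increasing $u_k$, for $k\ne j$, increases $V(u)$ in the semidefinite order. For $0\le q\le1$, the map $V\mapsto V^{q-1}$ reverses that order by the Löwner–Heinz inequality. The numerator therefore cannot rise, and the denominator cannot fall.

Part (c): This follows the convex-cost argument of Even-Dar et al. (2009). We first show that

$$\Phi^*(s)=\min\Big\{\sum_js_j/z_j:\ z>0,\ \Phi(z)\le1\Big\}.$$

Given $p$, the vector $z=(s/p)/\Phi(s/p)$ is feasible and has objective value $\Phi(s/p)$. Conversely, given a feasible $z$, the allocation $p\propto s/z$ has $\Phi(s/p)\le\sum_js_j/z_j$.

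The bound $\Phi(u)\ge u_j\Phi(e_j)$ shows that the minima are attained and that $\mathcal U(s)$ is bounded. The set $\mathcal U(s)$ is also closed and convex, because a monotone sublinear function is continuous and convex.

As a minimum of increasing linear functions, $\Phi^*$ is nondecreasing, homogeneous, concave and superadditive. This gives Condition 2(i). For Condition 2(ii), take $u\in\mathcal U(s)$ and let $\pi$ be optimal for $\sigma$. Then

$$\Phi(u+\sigma/\pi)\le\Phi(u)+\Phi(\sigma/\pi)\le\Phi^*(s)+\Phi^*(\sigma)\le\Phi^*(s+\sigma).$$

The final claim follows because Theorem 2 gives $N\operatorname{Cov}(\widehat\tau)\preceq V(u)+\epsilon_NL_0^{\mathrm T}L_0$ for some $u\in\mathcal U(s^*)$. $\square$

### Proof of Theorem 5

Step 3 of the proof of Theorem 2 gives $Q_N/N\to S_\infty$ and $W_N/N\to s_\infty$ in probability. By continuity and homogeneity, $v(W_N)/N\to v(s_\infty)$ in probability.

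Apply (A4) with $s^0=Ns^*$. It gives $U_{Nj}/N\le v_j(s_\infty)+o_P(1)$. Therefore

$$N^{-1}\big[U_{Nj}+\{v_j(W_N)-U_{Nj}\}_+\big]\to v_j(s_\infty)\quad\text{in probability}. \tag{A8}$$

The martingale $U_{Nj}-\sum_ir_{ij}^2/p_{ij}$ has second moment at most $\delta^{-2}M_N=O(N^2/\log N)$. It is therefore $o_P(N)$.

Represent $Z_j$ as $N^{-1/2}\sum_{l=1}^NZ_{lj}$, with independent standard normal $Z_{lj}$. Then $N(\widetilde\mu-\overline Y)$ is a sum of $2N$ martingale differences: first the $\widehat Y_i-Y_i$, and then $N$ conditionally Gaussian vectors. By (A8) and the preceding bounds, their summed conditional covariance, divided by $N$, converges in probability to $\operatorname{diag}\{v(s_\infty)\}-S_\infty$.

The first $N$ differences have entries bounded by $1/\delta=o(\sqrt N)$. The Gaussian differences have a common conditional covariance of order $O_P(1)$. The conditional Lindeberg condition therefore holds.

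A martingale array satisfying that condition, whose conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Corollary 3.1). Applying this to each linear combination proves the theorem. $\square$
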